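\documentclass{amsart}
\usepackage{amssymb}
\usepackage[margin=2.4cm,a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Inertia and the limits of rates of asymptotic regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $W_n$ be the worst-case fixed point residual after $n$ steps of the inertial iteration $x_{k+1}=T(x_k+\alpha_k(x_k-x_{k-1}))$ of a firmly nonexpansive map on a Hilbert space. We prove that $\sum_{k\leq n}W_k^2\geq c\log n$ for every real sequence $(\alpha_k)$, of arbitrary signs, for which the method stays bounded under summable errors. Hence no such method has a rate $o(n^{-1/2})$, and the order attained without inertia is optimal. The obstruction is nonlinear: one of these methods has the rate $O(1/n)$, at every iterate, for all affine maps.

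In the second part of the paper, we drop the assumption on errors and allow any finite number of inertial terms with bounded coefficients. We show that the residuals and the step lengths cannot both be $o(n^{-3/4})$. No method of this kind therefore matches Halpern's iteration.
\end{abstract}

\maketitle

\section{Introduction}

This paper asks whether inertia can speed up the iteration of a firmly nonexpansive map $T$ on a real Hilbert space. The inertial method of Alvarez and Attouch \cite{AA} is
\begin{equation}\label{eq:iter}
x_{k+1}=T\bigl(x_k+\alpha_k(x_k-x_{k-1})\bigr),\qquad x_{-1}=x_0.
\end{equation}
It includes the inertial proximal point and Douglas--Rachford algorithms. If $T$ has a fixed point, it converges weakly when the parameters are nonnegative, nondecreasing and bounded by a constant below $1/3$. Mu and Peng \cite{MP} and Iutzeler and Hendrickx \cite{IH} admit parameters up to $1$, provided that every second one vanishes. The even iterates are then Fej\'er monotone. This example motivated the partial Fej\'er monotonicity of Pischke \cite{Pis}, whose quantitative theory extends that of \cite{KLN}. The rates obtained for it in \cite{Pis} rest on a bound of order $\eps^{-2}$ for reaching a residual $\norm{x_n-Tx_n}\leq\eps$.

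\medskip

Inertia is added to gain speed, yet $\eps^{-2}$ is the order that holds without it \cite{BL,GY}. The better order $\eps^{-1}$ is attained by Halpern's iteration \cite{SS,Lie} and by the accelerated proximal point method of Kim \cite{Kim}, and it is optimal \cite{PR}. Kim's method adds a correction term to \eqref{eq:iter}. He regards this term as essential and shows by an example that Nesterov-type parameters can diverge without it. Further limitations of particular parameter choices are discussed in \cite{PL,MFP}. None of this excludes a better sequence $(\alpha_k)$. Negative parameters are admissible in convergence theorems \cite{DLCR}, and recent work on min-max problems shows that negative momentum \cite{SWA} and irregular step sizes \cite{WZCL} can change the behavior of a classical method substantially.

\medskip

We therefore impose no sign, monotonicity or periodicity condition on $(\alpha_k)$. Writing $W_n$ for the worst-case residual of $x_n$, we prove the following.
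\begin{enumerate}
\item If the method stays bounded under summable errors, then $\sum_{k\leq n}W_k^2\geq c\log n$ (Theorem \ref{thm:main}). In particular, it has no uniform rate of asymptotic regularity of order $o(\eps^{-2})$.
\item There is such a method whose residuals are $O(1/n)$ for all affine maps (Theorem \ref{thm:affine}). So (1) cannot be proved with linear examples, although these are extremal for the plain iteration.
\item With any finite number of inertial terms and bounded coefficients, and with no assumption on errors, the residuals and the step lengths are not both $o(n^{-3/4})$ (Theorem \ref{thm:multi}).
\end{enumerate}
Tolerance of summable errors goes back to Rockafellar \cite{Roc} and underlies the theory of quasi-Fej\'er monotone sequences \cite{Com}. We use it only through a generalized Fej\'er inequality for linear maps. It is no obstacle to acceleration in itself, since Halpern's iteration has it.

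\medskip

The idea behind (1) is as follows. To damp a slow rotation faster than the plain iteration does, the method must evaluate $T$ at points that are far from both of the current iterates. We perturb the rotation by a thin monotone ramp, placed exactly where the next iterate will land. The monotonicity gained across the ramp allows a force in an additional coordinate that acts on this iterate but not on the preceding two. The resulting residual is as large as the gain made on the rotation. Thus each gain is paid for by a large worst-case residual at the time when it is made.

A gap between quadratic and general problems is known for the heavy-ball method with constant parameters \cite{GTD}. The question of acceleration at all times, rather than at selected ones, was raised for gradient descent in \cite{KS}. We are not aware of an earlier lower bound of order $n^{-1/2}$ for \eqref{eq:iter} with general sign-changing parameters. We do not know whether the assumption in (1) can be removed, or whether the exponent in (3) can be lowered to $1/2$.

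\section{Preliminaries: worst-case residuals}

Throughout, $X$ is a separable infinite-dimensional real Hilbert space, and complex Hilbert spaces are regarded as real ones. The firmly nonexpansive maps on $X$ are exactly the resolvents $(1+A)^{-1}$ of maximally monotone operators. Every monotone relation has a maximally monotone extension, and a continuous monotone map $X\to X$ is maximally monotone (see \cite{BC}). Firmly nonexpansive maps are $\theta$-averaged for all $\theta\geq1/2$, so our lower bounds also apply to these larger classes.

\begin{definition}
A \emph{schedule} is a real sequence $(\alpha_k)$ with $\alpha_0=0$. Its \emph{worst-case residual} $W_n$ is the supremum of $\norm{x_n-Tx_n}$ over all firmly nonexpansive $T$ and all $x_0$ within distance $1$ of a fixed point of $T$, where $(x_n)$ is given by \eqref{eq:iter}.
\end{definition}

By scaling, $\norm{x_n-Tx_n}\leq W_n\norm{x_0-p}$ for every fixed point $p$. The map $T=0$ gives $W_0\geq1$.

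\begin{proposition}[Gu and Yang \cite{GY}]\label{pro:GY}
If all $\alpha_k$ vanish, then $W_n^2=\frac1{n+1}\bigl(\frac n{n+1}\bigr)^n$ for $n\geq1$.
\end{proposition}

The extremal map is multiplication by $t=1/(1+i\omega)$ on $\mathbb C$, with $\omega^2=1/n$. The same example shows that alternating inertia cannot do better, because $|(1+\alpha)t-\alpha|=|t|\,|1-i\alpha\omega|\geq|t|$ for all real $\alpha$.

\medskip

We write $t=1/(1+z)$. The half-plane $\operatorname{Re}z\geq0$, together with $\infty$, corresponds to the disc $\mathbb D=\{t:|2t-1|\leq1\}$. We use three classical facts.
\begin{enumerate}
\item (Bernstein, see \cite{BE}.) If a polynomial $f$ of degree at most $m$ satisfies $|f|\leq K$ on $\mathbb D$, then $|f'|\leq2mK$ on $\mathbb D$ and $|f(t)|\leq K|2t-1|^m$ outside $\mathbb D$.
\item (Two constants theorem, see \cite{Ran}.) Let $f$ be holomorphic and bounded by $K$ on $\operatorname{Re}z\geq0$, and let $|f(i\omega)|\leq\eta K$ for $\omega$ in a measurable set $E$, where $\eta\leq1$. Then for $z>0$,
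\[
|f(z)|\leq K\eta^{\,\mathrm{hm}(z,E)},\qquad \mathrm{hm}(z,E)=\frac1\pi\int_E\frac{z\,d\omega}{z^2+\omega^2}.
\]
\item (von Neumann \cite{vN}, applied to $2T-1$.) If $T$ is linear and firmly nonexpansive and $f$ is a real polynomial, then $\norm{f(T)}\leq\max_{\partial\mathbb D}|f|$.
\end{enumerate}

\section{Error tolerant schedules}

\subsection{A generalized Fej\'er inequality}

\begin{definition}
A schedule is \emph{error tolerant} if the sequence
\[
x_{k+1}=T\bigl(x_k+\alpha_k(x_k-x_{k-1})\bigr)+e_{k+1}
\]
is bounded for every $x_0$, every firmly nonexpansive $T$ with a fixed point, and all $(e_k)$ with $\sum\norm{e_k}<\infty$.
\end{definition}

The alternating schedules of \cite{MP,IH} are error tolerant, since two consecutive steps form a nonexpansive map. For $\operatorname{Re}z\geq0$ and $j\geq0$, consider the scalar recursion
\begin{equation}\label{eq:scalar}
(1+z)x_{k+1}=x_k+\alpha_k(x_k-x_{k-1})\qquad(k\geq j).
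\end{equation}
Let $u_{k,j}(z)$ be its solution with $(x_{j-1},x_j)=(0,1)$, and let $q_{k,j}(z)$ be its solution with $(x_{j-1},x_j)=(1,1)$.

\begin{lemma}\label{lem:B}
If the schedule is error tolerant, then $B:=\sup_{k,j,z}|u_{k,j}(z)|$ is finite.
\end{lemma}
\begin{proof}
Let $(z_l)$ be dense in the half-plane, and let $T$ be the diagonal map on complex $\ell^2$ with entries $1/(1+z_l)$. With $e_0=x_0$, the perturbed iterates are $x_k=\sum_{j\leq k}U_{k,j}e_j$, where $U_{k,j}$ is diagonal with entries $u_{k,j}(z_l)$. The linear maps $(e_j)\mapsto x_k$ on $\ell^1(X)$ are pointwise bounded, hence uniformly bounded.
\end{proof}

\begin{remark}
We use nothing but $B<\infty$. This says that for linear $T$ the pairs $(x_{k-1},x_k)$ are $(G,H)$-Fej\'er monotone in the sense of \cite{KLN,Pis}, with $H$ the identity and a fixed linear $G$, from any starting time and any initial pair.
\end{remark}

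In this section and the next, we fix a schedule with $B<\infty$. The letters $c,C$ denote positive constants that depend only on $B$ and may change from line to line. The same applies to the constants in $O(\cdot)$, which refers to the norm.

Put $\pi_{j,k}=\alpha_j\cdots\alpha_{k-1}$, with $\pi_{k,k}=1$. Then $u_{k,j}(0)=\sum_{l=j}^k\pi_{j,l}$, and so
\[
|1+\alpha_k|\leq B,\qquad|\pi_{j,k}|\leq2B.
\]
For any sequence $(x_i)$, write $\Delta_i=x_i-x_{i-1}$. If $\Delta_{i+1}=\alpha_i\Delta_i-g_{i+1}$ for $i\geq j$, then
\begin{equation}\label{eq:lag}
\Delta_i=\pi_{j,i}\Delta_j-\sum_{l=j+1}^i\pi_{l,i}\,g_l.
\end{equation}
Given a final index $k$, put $h_i=u_{k,i}(0)$ and $a_i=x_{i-1}+h_i\Delta_i$. We have $|h_i|\leq B$, $h_k=1$ and $h_i=1+\alpha_ih_{i+1}$, which gives
\begin{equation}\label{eq:centre}
a_k=x_k,\qquad a_i=x_i+(h_i-1)\Delta_i,\qquad a_i=a_{i-1}-h_ig_i.
\end{equation}

\subsection{The iterates cannot stall}

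Negative parameters can move the iterates backwards. The next two lemmas limit this effect. The first uses the standard argument for incomplete polynomials \cite{Lor}.

\begin{lemma}\label{lem:decay}
We have $|q_{k,j}|\leq C$ on the half-plane. There is a constant $\Lambda\geq1$ such that $|q_{k,j}(z)|\leq1/4$ whenever $0<z\leq1$ and $(k-j)z\geq\Lambda$.
\end{lemma}
\begin{proof}
The first claim follows from $q_{k,j}=u_{k,j}-\alpha_jt\,u_{k,j+1}$. Let $m=k-j$. By induction, $q_{k,j}$ is a polynomial in $t$ of degree at most $m$ that is divisible by $t^{\lceil m/2\rceil}$. By Bernstein's inequality, it is bounded by $C3^m$ for $|t|=1$, and hence by $C3^m|t|^{m/2}$ for $|t|\leq1$. Thus $|q_{k,j}(i\omega)|\leq C2^{-m}$ for $|\omega|\geq36$. For $0<z\leq1$, this set has harmonic measure $\frac2\pi\arctan(z/36)\geq z/72$. Therefore $|q_{k,j}(z)|\leq C2^{-mz/72}$.
\end{proof}

\begin{lemma}\label{lem:forward}
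There is a constant $\eps_1>0$ with the following property. Let $m=k-j\geq1/\eps_1$, and suppose that the numbers $d_i=\sum_{l=j+1}^i\pi_{l,i}$ satisfy $|d_i|\leq\eps_1m$ for $j<i\leq k$. Then $\sum_{i=j+1}^kh_i\geq cm$.
\end{lemma}
\begin{proof}
Let $z=\Lambda/m\leq\Lambda\eps_1$ and $x_i=q_{i,j}(z)$, so that $\Delta_j=0$ and $g_i=zx_i$. The numbers $x_i,a_i$ are $O(1)$, and $\sum_i|a_i-a_{i-1}|\leq C$ by \eqref{eq:centre}. By \eqref{eq:lag} and \eqref{eq:centre},
\[
\Delta_i=-z\sum_{l=j+1}^i\pi_{l,i}a_l+O\Bigl(z\sum_{l=j+1}^i|\Delta_l|\Bigr).
\]
The partial sums $\sum_{l=j+1}^r\pi_{l,i}=\pi_{r,i}d_r$ are $O(\eps_1m)$. Summation by parts shows that the first term is $O(\eps_1)$. Since $z$ is small and $mz=\Lambda$, Gronwall's inequality gives $\Delta_i=O(\eps_1)$.

Now \eqref{eq:centre} yields $a_i=e^{-h_iz}a_{i-1}+O(z\eps_1)$. As $a_j=1$ and $z\sum|h_i|\leq B\Lambda$, we obtain
\[
x_k=\exp\Bigl(-z\sum_{i=j+1}^kh_i\Bigr)+O(\eps_1).
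\]
By Lemma \ref{lem:decay}, $|x_k|\leq1/4$. For small $\eps_1$, the exponential is thus at most $1/2$, which is the claim.
\end{proof}

\section{A lower bound for rates of asymptotic regularity}

\subsection{A band of rotations}

Fix $\Omega\in(0,1]$. On the complex space $L^2([0,\Omega],d\omega/\Omega)$, let $S$ be multiplication by $i\omega$. This operator is skew, and $\norm S=\Omega$. From now on, $(x_k)$ is the iteration \eqref{eq:iter} for $T=(1+S)^{-1}$ and $x_0=1$. Thus $x_k(\omega)=u_{k,0}(i\omega)$, $|x_k|\leq B$ and $g_k=Sx_k$. Put
\[
D_k=\frac{\norm{\Delta_k}}\Omega,\qquad\delta_k=|\alpha_k(1+\alpha_k)|,\qquad\Gamma_n=\Gamma_n(\Omega)=\Omega^2\sum_{k<n}(1+\delta_kD_k).
\]
Since $\Omega^2D_k=\Omega^{1/2}\bigl(\int_0^\Omega|\Delta_k|^2d\omega\bigr)^{1/2}$, we have
\begin{equation}\label{eq:scale}
\Gamma_n(\Omega')\leq(\Omega'/\Omega)^{1/2}\,\Gamma_n(\Omega)\qquad(\Omega'\leq\Omega).
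\end{equation}
The quantity $\Gamma_n$ bounds the progress that the method has made on this example.

\begin{lemma}\label{lem:energy}
For $0\leq j<k$,
\[
\bigl|1-\norm{x_k}^2\bigr|\leq C\Gamma_k,\qquad
\bigl|\norm{x_j}^2-\norm{x_k}^2\bigr|\leq C\Omega D_j+C\Omega^2\sum_{i=j+1}^k(1+D_i).
\]
Moreover, if $\norm{x_k}^2\geq1/2$, then $\norm{Sx_k}\geq c\Omega$ and $W_k\geq c\Omega$.
\end{lemma}
\begin{proof}
Let $J_i=\ip{Sx_i}{\Delta_i}=O(\Omega^2D_i)$ and $b_i=h_i(h_i-1)J_i$. By \eqref{eq:centre} and skewness,
\[
\norm{a_{i-1}}^2-\norm{a_i}^2=2b_i+O(\Omega^2).
\]
Summing over $j<i\leq k$ gives the second estimate.

Skewness also gives $J_{i+1}=\ip{Sx_i}{\Delta_{i+1}}=\alpha_iJ_i+O(\Omega^2)$. Together with $h_i=1+\alpha_ih_{i+1}$, this yields
\[
b_i+b_{i+1}=\alpha_i(1+\alpha_i)h_{i+1}^2J_i+O(\Omega^2).
\]
Since $b_0=b_k=0$, we have $2\sum_{i=1}^kb_i=\sum_{i<k}(b_i+b_{i+1})=O(\Gamma_k)$. The first estimate follows, as $a_0=x_0$.

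Finally, the frequencies below $\Omega/(4B^2)$ contribute at most $1/4$ to $\norm{x_k}^2$. This gives the bound on $Sx_k$, and hence that on $x_k-Tx_k=(1+S)^{-1}Sx_k$.
\end{proof}

\subsection{Regular indices}

We will have to discard indices that come shortly after a much longer step. Given $\eps\in(0,1)$ and $M\geq1$, call $k$ \emph{irregular} if $D_k\geq1$ and
\[
D_j>\max\{\eps(k-j),MD_k\}\quad\text{for some }j<k.
\]
All other indices are \emph{regular}.

\begin{lemma}\label{lem:regular}
We have $\norm{\Delta_k}\leq C\sqrt{\Gamma_k}$. For every $\eps$, there is an $M$, depending only on $\eps$ and $B$, such that for all $n$,
\[
\Omega^2\sum_{k<n,\ k\text{ irregular}}(1+\delta_kD_k)\leq\Gamma_n/4.
\]
\end{lemma}
\begin{proof}
Let $\tau=(1+S)^{-1/2}$, so that $\norm\tau\leq1$ and $\norm{\tau-1}\leq\Omega$. The vectors $\zeta_k=x_k-\tau x_{k-1}=\Delta_k+O(\Omega)$ satisfy
\[
\zeta_{k+1}=\alpha_k\tau\zeta_k+(1+\alpha_k)\tau(\tau-1)x_k.
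\]
Since $|\pi_{i,k}|\leq2B$, it follows that
\begin{equation}\label{eq:growth}
D_k\leq C\Bigl(1+D_j+\sum_{j<i<k}|1+\alpha_i|\Bigr)\qquad(j<k).
\end{equation}
Let $L\geq2B$ be a large constant. For $r\geq1$, an \emph{$r$-upcrossing} is a pair $j<k$ with $D_j\leq L^r$, $D_k\geq L^{r+1}$ and $L^r<D_i<L^{r+1}$ for $j<i<k$. For such a pair, \eqref{eq:growth} gives $\sum_{j<i<k}|1+\alpha_i|\geq L^r$. For $j<i<k$, we also have $L^r<D_{i+1}\leq|\alpha_i|D_i+B$, so that $|\alpha_i|D_i\geq L^r/2$. Hence $\sum_{j<i<k}\delta_iD_i\geq L^{2r}/2$.

Different upcrossings have disjoint interiors. If $N_r$ is the number of $r$-upcrossings that end by time $n$, we therefore get
\begin{equation}\label{eq:cross}
\sum_{r\geq1}N_rL^{2r}\leq2\Gamma_n/\Omega^2.
\end{equation}
If $L^{r+1}\leq D_n<L^{r+2}$ with $r\geq1$, then $N_r\geq1$ because $D_0=0$. If $D_n<L^2$ and $n\geq1$, we use $\Gamma_n\geq\Omega^2$. In both cases, $\norm{\Delta_n}\leq C\sqrt{\Gamma_n}$.

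Now let $M\geq L^2$, and let $k<n$ be irregular with witness $j$. Choose $r\geq1$ with $L^{r+1}\leq D_j<L^{r+2}$. Then $D_k<L^{r+2}/M\leq L^r$ and $k-j<L^{r+2}/\eps$. Let $k'\leq k$ be the first index after $j$ with $D_{k'}\leq L^r$. It is the first such index after the end of some $r$-upcrossing, so it has at most $N_r$ possible values. Thus at most $2N_rL^{r+2}/\eps$ irregular indices belong to this $r$. By \eqref{eq:cross}, the sum of $D_k$ over all irregular $k<n$ is at most $4L^4\Gamma_n/(\eps M\Omega^2)$. Since $1+\delta_kD_k\leq CD_k$ for these indices, it suffices to take $M$ large.
\end{proof}

\subsection{Separating an iterate from its past}

\begin{lemma}\label{lem:separate}
There are constants $\eps,\kappa,\gamma_0\in(0,1)$ with the following property. Let $\Gamma_k\leq\gamma_0$, and put $e_0=x_k-\kappa Sx_k/\Omega$. If $j\geq0$, $m=k-j\geq1/\eps$ and $D_i\leq\eps m$ for $j\leq i\leq k$, then
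\[
\norm{x_k-x_j}\leq C\min\{1,m\Omega\},\qquad\ip{e_0}{x_k-x_j}\geq c\min\{1,m\Omega\}.
\]
\end{lemma}
\begin{proof}
We choose small constants $c_1,c_2,\kappa,\eps,\gamma_0$ in this order, with $\eps\leq c_1$. By Lemma \ref{lem:energy}, we may assume that $\norm{x_i}^2\geq1/2$ for all $i\leq k$. By \eqref{eq:centre}, $\norm{x_i-x_k}\leq Cm\Omega$ for $j\leq i\leq k$, which gives the first estimate. We will also use
\begin{equation}\label{eq:polar}
2\ip{x_k}{x_k-x_j}=\norm{x_k}^2-\norm{x_j}^2+\norm{x_k-x_j}^2.
\end{equation}

Suppose first that $m\Omega\leq c_1$. Replacing $g_l$ by $Sx_k+O(m\Omega^2)$ in \eqref{eq:lag} gives $\norm{d_iSx_k}\leq Cc_1m\Omega$, and so $|d_i|\leq Cc_1m$. For small $c_1$, Lemma \ref{lem:forward} applies and yields $\ell:=\sum_{i=j+1}^kh_i\geq cm$. By \eqref{eq:centre},
\[
x_k-x_j=-\ell Sx_k+O(c_1m\Omega).
\]
For small $c_1$, this gives $-\ip{Sx_k}{x_k-x_j}/\Omega\geq cm\Omega$. By \eqref{eq:polar} and the second estimate of Lemma \ref{lem:energy}, we have $\ip{x_k}{x_k-x_j}\geq-C\eps m\Omega$. Hence $\ip{e_0}{x_k-x_j}\geq(c\kappa-C\eps)m\Omega$. This suffices once $\eps$ is small compared with $\kappa$.

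Suppose next that $m\Omega>c_1$. We claim that $\norm{x_k-x_j}>c_2$. By Lemma \ref{lem:regular}, we may assume that $\norm{\Delta_j}\leq c_2$. With $q=q_{k,j}$, the recursion \eqref{eq:scalar} gives
\[
x_k=q(S)x_j+\alpha_ju_{k,j+1}(S)(1+S)^{-1}\Delta_j.
\]
If the claim fails, then $\norm{(q(S)-1)x_j}\leq Cc_2$. We have $|x_j|\geq1/2$ on a set of Lebesgue measure at least $\Omega/(4B^2)$. By Chebyshev's inequality, $|q(i\omega)-1|\leq Cc_2$ on a set $E\subseteq[0,\Omega]$ of measure at least $\Omega/(8B^2)$.

Let $z=\max\{\Omega,\Lambda/m\}$. Then $z\leq1$ for small $\eps$, and $\Omega\leq z\leq\Lambda\Omega/c_1$. Thus $\mathrm{hm}(z,E)\geq cc_1$. For small $c_2$, the two constants theorem gives $|q(z)-1|<3/4$. This contradicts Lemma \ref{lem:decay} and proves the claim.

By \eqref{eq:polar} and Lemma \ref{lem:energy}, we now have $\ip{e_0}{x_k-x_j}\geq c_2^2/2-C\gamma_0-2B^2\kappa$. This is at least $c_2^2/4$ for small $\kappa$ and $\gamma_0$.
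\end{proof}

We fix this $\eps$, and the corresponding $M$ from Lemma \ref{lem:regular}.

\subsection{A nonlinear perturbation}

The following lemma converts progress on the rotations into a large residual for a different map.

\begin{lemma}\label{lem:ramp}
If the constant $\gamma_0$ is small enough, then every regular $k\geq1$ with $\Gamma_k\leq\gamma_0$ satisfies
\[
\Omega^2(1+\delta_kD_k)\leq C\bigl(W_{k-1}^2+W_k^2+W_{k+1}^2\bigr).
\]
\end{lemma}
\begin{proof}
Lemma \ref{lem:energy} gives $W_k\geq c\Omega$. We may therefore assume that $\delta_kD_k\geq C_1$, where $C_1$ is a large constant that is chosen last. In particular, $D_k\geq1$. Write $\Delta=\norm{\Delta_k}=\Omega D_k$.

\emph{Step 1: the direction of the ramp.} Let $\kappa'\leq1/(4B)$ be a small constant. Put $e=e_0\pm\kappa'\Delta_k/\Delta$ and $s_j=\ip e{x_j}$, with the sign chosen so that
\[
|s_k-s_{k-1}|\geq\kappa'\Delta.
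\]
We have $\norm e\leq C$. Since $\ip{e_0}{x_k}=\norm{x_k}^2\geq1/2$, we also have $s_k\geq1/4$.

As $k$ is regular, Lemma \ref{lem:separate} applies to every $j\geq0$ with $k-j\geq MD_k/\eps$. For small $\kappa'$, it gives $s_k-s_j\geq c\min\{1,(k-j)\Omega\}$. Moreover, $|s_{k+1}-s_k|\leq C\Delta$, and $\Delta\leq C\sqrt{\gamma_0}$ by Lemma \ref{lem:regular}. So for small $\gamma_0$, there is a constant $C_2\geq1$ such that
\begin{equation}\label{eq:below}
0\leq s_{k+1}-2\Delta\qquad\text{and}\qquad s_j\leq s_{k+1}-2\Delta\quad\text{for }0\leq j\leq k-C_2D_k.
\end{equation}

\emph{Step 2: the position of the ramp.} Let
\[
w=\frac{\kappa'\delta_k\Delta}{4(B+1)}\leq\Delta,\qquad\psi(s)=\min\{\max\{s+1,0\},2\}.
\]
For a small constant $\eta>0$ and for $|\theta-s_{k+1}|\leq\Delta$, define
\[
A_\theta x=Sx+\eta\Omega\,\psi\Bigl(\frac{\ip ex-\theta}w\Bigr)e.
\]
This map is continuous and monotone. Let $(\tilde x_j)$ be the iteration \eqref{eq:iter} for its resolvent, started at $x_0$, and put $\tilde s_j=\ip e{\tilde x_j}$. These depend continuously on $\theta$.

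By \eqref{eq:below}, the added term vanishes at $0$ and at $x_j$ for $j\leq k-C_2D_k$. Hence $A_\theta0=0$, and $\tilde x_j=x_j$ for these $j$. At each of the at most $3C_2D_k$ remaining steps up to $k+1$, the added term acts on the linear iteration as an error of norm at most $C\eta\Omega$. By the definition of $B$, we get $\norm{\tilde x_j-x_j}\leq C\eta\Delta$ for $j\leq k+1$. We fix $\eta\leq1$ so small that
\[
|\tilde s_j-s_j|\leq\kappa'\Delta/4\qquad(j\leq k+1).
\]
By the intermediate value theorem, we can choose $\theta$ such that $\tilde s_{k+1}=\theta$.

We have $|\tilde s_k-\tilde s_{k-1}|\geq\kappa'\Delta/2$. Since $\norm{A_\theta\tilde x_{k+1}}\leq C\Omega$,
\[
\tilde s_{k+1}-\tilde s_k=\alpha_k(\tilde s_k-\tilde s_{k-1})+O(\Omega),\qquad
\tilde s_{k+1}-\tilde s_{k-1}=(1+\alpha_k)(\tilde s_k-\tilde s_{k-1})+O(\Omega).
\]
Both $|\alpha_k|$ and $|1+\alpha_k|$ are at least $\delta_k/(B+1)$. So both differences have modulus at least $2w-C\Omega$. As $w\geq cC_1\Omega$, we can choose $C_1$ such that
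\begin{equation}\label{eq:apart}
w\geq\Omega,\qquad|\tilde s_k-\theta|\geq w,\qquad|\tilde s_{k-1}-\theta|\geq w.
\end{equation}

\emph{Step 3: the additional coordinate.} Let $\mu=\sqrt{\eta\Omega w}$ and
\[
\phi(x)=\mu\max\Bigl\{1-\frac{|\ip ex-\theta|}w,\,0\Bigr\}.
\]
The function $\chi(s)=\max\{1-|s|,0\}$ satisfies $|\chi(s)-\chi(s')|\leq|\psi(s)-\psi(s')|\leq|s-s'|$. It follows that
\[
\ip{A_\theta x-A_\theta x'}{x-x'}\geq|\phi(x)-\phi(x')|^2.
\]
Therefore the continuous map
\[
\hat A(x,v)=(A_\theta x,\ v-\phi(x)),\qquad v\in\mathbb R,
\]
is monotone, and it vanishes at the origin. Run \eqref{eq:iter} for its resolvent $\hat T$, starting from the unit vector $(x_0,0)$. The iterates have the form $(\tilde x_j,v_j)$. Put $\rho_j=v_j-\phi(\tilde x_j)$.

The point $(x',v')=\hat T(\tilde x_j,v_j)$ is within $W_j$ of $(\tilde x_j,v_j)$, and $v'-\phi(x')=v_j-v'$. Since $w\geq\Omega$, the function $\phi$ is $C$-Lipschitz. Hence $|\rho_j|\leq CW_j$.

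The last coordinate of the iteration reads $v_{k+1}+\rho_{k+1}=(1+\alpha_k)v_k-\alpha_kv_{k-1}$. We have $\phi(\tilde x_{k+1})=\mu$, and $\phi(\tilde x_k)=\phi(\tilde x_{k-1})=0$ by \eqref{eq:apart}. Thus
\[
\mu=(1+\alpha_k)\rho_k-\alpha_k\rho_{k-1}-2\rho_{k+1}\leq C(W_{k-1}+W_k+W_{k+1}).
\]
Since $\mu^2=c\,\Omega^2\delta_kD_k$, this proves the lemma.
\end{proof}

\subsection{The main result}

\begin{theorem}\label{thm:main}
Let $(\alpha_k)$ be an error tolerant schedule. There are $c,C>0$, depending only on the constant $B$ of Lemma \ref{lem:B}, such that for all $n$,
\[
\sum_{k\leq n}W_k^2\geq c\log(n+1)\qquad\text{and}\qquad W_n\geq c\exp\Bigl(-C\sum_{k\leq n}W_k^2\Bigr).
\]
\end{theorem}
\begin{proof}
Let $\Omega_r=64^{-r}\Omega_0$, where $\Omega_0$ is a small constant. Let $n_r\geq1$ be the least $n$ with $\Gamma_n(\Omega_r)>\gamma_0$. Since $\Gamma_n(\Omega)\geq n\Omega^2$, we have $n_r\leq\gamma_0\Omega_r^{-2}+1$. The increments of $\Gamma_n(\Omega)$ are $O(\Omega)$, so $\Gamma_{n_r}(\Omega_r)\leq2\gamma_0$ for small $\Omega_0$.

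For $r\geq1$, \eqref{eq:scale} gives $\Gamma_{n_{r-1}}(\Omega_r)\leq\gamma_0/4$. Hence $n_{r-1}<n_r$, and the indices $n_{r-1}\leq k<n_r$ contribute at least $3\gamma_0/4$ to $\Gamma_{n_r}(\Omega_r)$. By Lemma \ref{lem:regular}, the irregular ones contribute at most $\gamma_0/2$. Applying Lemma \ref{lem:ramp} with $\Omega=\Omega_r$ to the regular ones, we get
\[
\sum_{n_{r-1}\leq k<n_r}\bigl(W_{k-1}^2+W_k^2+W_{k+1}^2\bigr)\geq c.
\]
Given $n$, let $r$ be least with $n<n_r$. Summing the last estimate and using $W_0\geq1$, we obtain $\sum_{k\leq n}W_k^2\geq c(r+1)$. On the other hand, $\log(n+1)\leq\log n_r\leq C(r+1)$, and $W_n\geq c\,\Omega_r$ by Lemma \ref{lem:energy}. Both claims follow.
\end{proof}

\begin{corollary}\label{cor:main}
Every error tolerant schedule satisfies $\limsup_n\sqrt n\,W_n>0$. Moreover, for every positive sequence $\eps_n=o(n^{-1/2})$, there are a firmly nonexpansive map $T$ with a fixed point and a point $x_0$ such that
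\[
\limsup_{n\to\infty}\frac{\norm{x_n-Tx_n}}{\eps_n}=\infty.
\]
\end{corollary}
\begin{proof}
The first claim is immediate from Theorem \ref{thm:main}. It gives $\limsup W_n/\eps_n=\infty$. By translating and scaling, we find increasing indices $n_i$, maps $T_i$ with $T_i0=0$, and starting points of norm at most $2^{-i}$, whose residuals at time $n_i$ are at least $i\eps_{n_i}$. Take their Hilbert direct sum.
\end{proof}

By Proposition \ref{pro:GY}, the orders $\log n$ and $n^{-1/2}$ in these results are attained without inertia.

\begin{remark}[For logicians]
Suppose that $\Phi$ is a uniform rate of asymptotic regularity, that is, $W_n\leq\eps$ for all $n\geq\Phi(\eps)$. Corollary \ref{cor:main} shows that $\limsup_{\eps\to0}\eps^2\Phi(\eps)>0$. So no proof of convergence for an error tolerant schedule can yield a rate of order $o(\eps^{-2})$. The corollary does not cover approximate fixed point bounds, which only assert that \emph{some} $n\leq\Phi(\eps)$ has a small residual. For an individual index, the second inequality of Theorem \ref{thm:main} says that a small value of $W_n$ forces large worst-case residuals at earlier times.
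\end{remark}

\section{Relation to the affine case}

We now show that Theorem \ref{thm:main} fails if the worst case is taken over affine maps only.

\begin{theorem}\label{thm:affine}
For every $\eps>0$, there are an error tolerant schedule with values in $[-1-\eps,0]$ and a constant $C$ such that
\[
\norm{x_n-Tx_n}\leq\frac{C\norm{x_0-p}}{n+1}
\]
for all $n$, all affine firmly nonexpansive $T$ and all fixed points $p$ of $T$.
\end{theorem}
\begin{proof}
\emph{Step 1: the blocks.} For small $\eta>0$, let $(\sigma_k)$ be the $6$-periodic sequence with
\[
(\sigma_1,\dots,\sigma_6)=(1+3\eta,\ -1,\ 1-2\eta,\ -1+2\eta,\ 1,\ -1-3\eta),
\]
and put $m_k=\sigma_k-\sigma_{k-1}$. Taylor expansion gives
\[
\Sigma:=\sum_{k=1}^6\frac1{m_k}=\tfrac54\eta^2\bigl(1-\tfrac{21}2\eta+O(\eta^2)\bigr),\qquad
-\sum_{k=1}^6\frac{\sigma_k\sigma_{k-1}}{m_k}=\tfrac54\eta^2\bigl(1-\tfrac72\eta+O(\eta^2)\bigr).
\]
Let $\varrho=1+7\eta+O(\eta^2)$ be the second sum divided by the first. Then $\varrho>(1+3\eta)^2$. The numbers $b_k=(\varrho+\sigma_k\sigma_{k-1})/m_k$ are therefore $O(\eta)$, positive for odd $k$ and negative for even $k$, and they sum to zero over a period.

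A \emph{block of size $n\geq1$} consists of $6n+1$ steps with the parameters
\[
0,\ \frac{m_2}{m_1},\ \frac{m_3}{m_2},\ \dots,\ \frac{m_{6n}}{m_{6n-1}},\ -\frac{\sigma_{6n}}{m_{6n}}.
\]
They lie in $[-1-\eps,0]$ for small $\eta$.

\emph{Step 2: a partial Fej\'er inequality.} Let $T=(1+A)^{-1}$ be any firmly nonexpansive map with a fixed point $p$. Number the iterates of a block from $x_0$, and write $\Delta_k=\alpha_{k-1}\Delta_{k-1}-g_k$ with $g_k\in Ax_k$. Put $\xi_0=0$ and $\xi_k=\Delta_k/m_k$ for $1\leq k\leq6n$. Further, put $a_k=x_k-\sigma_k\xi_k$ and $r_k=-\sigma_{k-1}/m_k=\frac12+O(\eta)$. Then
\[
\xi_k=\xi_{k-1}-g_k/m_k,\qquad a_k=a_{k-1}-r_kg_k,\qquad x_{6n+1}=Ta_{6n}.
\]
The quantity $E_k=\norm{a_k-p}^2+\varrho\norm{\xi_k}^2$ satisfies
\[
E_{k-1}-E_k=2r_k\ip{g_k}{x_k-p}+2b_k\ip{g_k}{\xi_k}+\bigl(\tfrac12+O(\eta)\bigr)\norm{g_k}^2.
\]
The first term on the right is nonnegative. Consider one period, say $1\leq k\leq6$. By the properties of the $b_k$, there are weights $0\leq w_{ij}=O(\eta)$ with
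\[
\sum_kb_kg_k=\sum_{i\text{ odd},\ j\text{ even}}w_{ij}(\sigma_i-\sigma_j)(g_i-g_j).
\]
Up to errors $O(\sum_l\norm{g_l})$, we have $\xi_k=\xi_0$ and $(\sigma_i-\sigma_j)\xi_0=x_i-x_j$. The monotonicity of $A$ thus gives $\sum_kb_k\ip{g_k}{\xi_k}\geq-O(\eta)\sum_k\norm{g_k}^2$. This argument applies to every period. Hence, for small $\eta$, the quantity $E$ does not increase over a period, and
\begin{equation}\label{eq:block}
\norm{x_{6n+1}-p}^2\leq\norm{a_{6n}-p}^2\leq\norm{x_0-p}^2-\varrho\norm{\xi_{6n}}^2.
\end{equation}
We fix such an $\eta$, on which constants may now depend. All iterates of a block are within $C\norm{x_0-p}$ of $p$. Errors made during a period increase $\sqrt E$ by at most a constant times the sum of their norms, and the same holds for the last step. So every concatenation of blocks is error tolerant.

\emph{Step 3: the schedule.} For $A=i\omega$ on $\mathbb C$, a block of size $n$ multiplies its starting point by a number $Q_n(\omega)$. Starting from $x_0=1$, we have $|x_k|\leq C$, and therefore $|x_k-1|\leq Ck|\omega|$. It follows that $\xi_{6n}=-i\omega n\Sigma+O(n^2\omega^2)$. By \eqref{eq:block},
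\[
|Q_n(\omega)|^2\leq\frac{1-\varrho|\xi_{6n}|^2}{1+\omega^2}\leq1.
\]
So there are $c_1>0$ and $K\in\mathbb N$ such that $|Q_n(\omega)|^K\leq1/2$ whenever $c_1\leq n|\omega|\leq2c_1$ or $|\omega|\geq c_1$.

Let the schedule consist of epochs $N=1,2,\dots$, where epoch $N$ contains $K(N-j)$ blocks of size $2^j$ for each $0\leq j<N$. The first $N$ epochs have total length $O(2^N)$. Given $\omega\neq0$, let $j\geq0$ be least with $2^j|\omega|\geq c_1$. Then $|1-t|\leq C2^{-j}$ for $t=1/(1+i\omega)$. If $j<N$, then epoch $N$ multiplies the iterate by a factor of modulus at most $2^{j-N}$. In either case, all residuals after epoch $N$ are at most $C2^{-N}$.

This proves the bound for multiplication by any $t\in\partial\mathbb D$. Von Neumann's inequality extends it to linear maps, and a translation extends it to affine ones.
\end{proof}

\section{Applications to methods with several inertial terms}

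Fix $r\geq1$ and a bounded family of real numbers $\alpha_{k,i}$. Consider the method
\begin{equation}\label{eq:multi}
x_{k+1}=Ty_k,\qquad y_k=x_k+\sum_{i=1}^r\alpha_{k,i}(x_{k-i}-x_k),\qquad x_k=x_0\text{ for }k<0.
\end{equation}
Let $V_n$ be the supremum of $\norm{x_n-Tx_n}+\norm{x_{n+1}-x_n}$ over the same instances as in the definition of $W_n$. For Halpern's iteration, the corresponding quantity is $O(1/n)$ \cite{SS}.

We force the iterates to follow a long curve inside a bounded set. Curves of this type are familiar from counterexamples to strong convergence \cite{Hun,BT}. Here we add normal forces that hold the iterates on the curve whatever the coefficients are, as long as the steps are short.

\begin{theorem}\label{thm:multi}
Every method \eqref{eq:multi} satisfies $\limsup_nn^{3/4}V_n>0$. If its iterates are bounded for every linear firmly nonexpansive $T$ and every $x_0$, then $\limsup_nn^{2/3}V_n>0$.
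\end{theorem}
\begin{proof}
Let $\beta=3/4$ or $\beta=2/3$, respectively, and suppose that $V_n=o(n^{-\beta})$. Fix a small $\eps>0$, and then a large $N$ with $V_k\leq\eps k^{-\beta}$ for $k\geq N-r$. Constants may depend on the method, but not on $\eps$ or $N$.

\emph{Step 1: the first $N$ steps.} For $T=t\in\mathbb D$ and $x_0=1$, the iterate $x_k=P_k(t)$ is a real polynomial of degree at most $k$ with $P_k(1)=1$. We claim that there is a constant $c_0>0$ such that
\begin{equation}\label{eq:start}
P_k\bigl(1/(1+g)\bigr)\geq1/2\quad\text{for }k\leq N,\qquad\text{where }g=c_0N^{1-3\beta}.
\end{equation}
The polynomial $(1-t)P_k(t)$ is bounded by $V_k$ on $\mathbb D$. Bernstein's inequality for its second derivative gives $|P_k(t)-1|\leq2(k+1)^2V_k(1-t)$ for $t\in[0,1]$. For $\beta=3/4$ and large $N$, this is at most $4\eps N^{5/4}(1-t)$, so $c_0=1$ works. For $\beta=2/3$, the $P_k$ are uniformly bounded on $\mathbb D$, as in Lemma \ref{lem:B}. Then $|P_k(t)-1|\leq Ck(1-t)$, and a small $c_0$ works.

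\emph{Step 2: the curve.} Define the nonincreasing function
\[
\lambda(s)=\tfrac12N^{\beta-1}\bigl(\max\{1,sN^{\beta-1}\}\bigr)^{-2\beta/(1-\beta)}.
\]
It is bounded by $1$ and $C$-Lipschitz, and $\int_0^\infty\lambda\leq1$. Moreover,
\begin{equation}\label{eq:budget}
g\lambda(s)\geq\tfrac12c_0k^{-2\beta}\qquad\text{for }k\geq N\text{ and }s\leq k^{1-\beta}.
\end{equation}
Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ for $s\leq1$ and equal to $1$ for $s\geq2$. In the complex $L^2$-space of the standard Gaussian measure, put
\[
b(s)(\omega)=R(s)\exp\Bigl(-i\omega\int_1^s\chi\Bigr),\qquad R(s)=\exp\Bigl(-\int_1^s\chi\lambda\Bigr)\in[1/e,1].
\]
Then $b'=-\chi\,(i\omega+\lambda)b$, and both $b$ and $b'$ are bounded and Lipschitz. For a large constant $K$, define
\[
\gamma(s)=(Ke^{-s},b(s)),\qquad s\in\mathbb R.
\]
We have $\norm{\gamma'}\geq c$, and $\gamma$ is a straight half-line for $s\leq1$. We claim that for $t<s$ and $m=\min\{1,s-t\}$,
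\begin{equation}\label{eq:curve}
\norm{\gamma(s)-\gamma(t)}\geq cm,\qquad
-\ip{\gamma'(s)-\gamma'(t)}{\gamma(s)-\gamma(t)}\geq c\lambda(t)\norm{\gamma(s)-\gamma(t)}^2.
\end{equation}
If $t\leq2$, the first coordinates differ by at least $Km/12$, whereas $b$ and $b'$ change by $O(m)$, independently of $K$. So \eqref{eq:curve} holds for large $K$.

If $t\geq2$, then $\ip{b(s)}{b(t)}=R(s)R(t)e^{-(s-t)^2/2}$, which gives the first inequality. The first coordinate contributes a nonnegative term to the left side of the second inequality. The contribution of $b$ is
\[
\bigl(\lambda(s)+\lambda(t)\bigr)R(s)R(t)\bigl(1-e^{-(s-t)^2/2}\bigr)+\bigl(\lambda(s)R(s)-\lambda(t)R(t)\bigr)\bigl(R(s)-R(t)\bigr).
\]
This is at least $c\lambda(t)m^2$, because $R$ and $\lambda R$ are nonincreasing. Since $\norm{\gamma(s)-\gamma(t)}\leq Cm$ in this case, \eqref{eq:curve} follows.

\emph{Step 3: the operator.} Let $s\geq0$ and $\nu\perp\gamma'(s)$. For every $t$, we have
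\[
|\ip\nu{\gamma(t)-\gamma(s)}|\leq C\norm\nu\,\norm{\gamma(t)-\gamma(s)}^2.
\]
This follows from the first part of \eqref{eq:curve}, combined with Taylor's formula if $|s-t|\leq1$. We also have $-\ip{\gamma'(s)}{\gamma(s)}\geq c\lambda(s)$ for all $s$, and $\norm{\gamma(s)}\leq C$ for $s\geq0$. Consequently, for a small constant $c_1$, the pair $(0,0)$ and the pairs
\[
\bigl(\gamma(s),\,-g\gamma'(s)+\nu\bigr),\qquad\nu\perp\gamma'(s),\quad\norm\nu\leq c_1g\lambda(s),\quad\nu=0\text{ if }s<0,
\]
form a monotone relation. Let $T$ be the resolvent of a maximally monotone extension. Then $T0=0$, and for all these pairs,
\begin{equation}\label{eq:proj}
T\bigl(\gamma(s)-g\gamma'(s)+\nu\bigr)=\gamma(s).
\end{equation}

\emph{Step 4: the iterates stay on the curve.} Start at $x_0=\gamma(0)$, so that $\norm{x_0}\leq C$. On the straight part of the curve, $T$ divides the first coordinate by $1+g$. By \eqref{eq:start}, we have $x_k=\gamma(s_k)$ with $s_k\leq1$ for $k\leq N$. Let $n$ be the largest integer with $g\leq\sqrt\eps\,n^{-\beta}$. Since $1-3\beta<-\beta$, we have $n\geq N$ for large $N$.

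Let $N\leq k\leq n$, and suppose that $x_j=\gamma(s_j)$ for all $j\leq k$. The bound on the step lengths and \eqref{eq:curve} give
\[
s_k\leq1+C\eps k^{1-\beta}\leq k^{1-\beta}-1.
\]
With $u=\sqrt\eps\,k^{-\beta}\geq g$, they also give $s_{k-i}=s_k+O(u)$ for $i\leq r$, and $y_k=x_k+O(u)$. If $s_k\leq1/2$, then $y_k$ and $Ty_k$ lie on the straight part.

If $s_k>1/2$, let $\bar s=s_k+\sum_i\alpha_{k,i}(s_{k-i}-s_k)$. By Taylor's formula, $y_k=\gamma(\bar s)+O(u^2)$. For $|s-\bar s-g|\leq u$, it follows that
\[
\nu(s):=y_k-\gamma(s)+g\gamma'(s)=(\bar s+g-s)\gamma'(s)+O(u^2).
\]
Thus $\ip{\nu(s)}{\gamma'(s)}$ changes sign on this interval. At a zero $s$, we have $0\leq s\leq k^{1-\beta}$ and $\norm{\nu(s)}\leq Cu^2=C\eps k^{-2\beta}$. By \eqref{eq:budget}, this is at most $c_1g\lambda(s)$ for small $\eps$. So \eqref{eq:proj} gives $x_{k+1}=\gamma(s)$.

By induction, $x_n$ lies on the curve. The same argument with $x_n$ in place of $y_n$ shows that $x_n-Tx_n=-g\gamma'(s)+\nu$ for some $s$ and some $\nu\perp\gamma'(s)$. Hence
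\[
cg\leq\norm{x_n-Tx_n}\leq C\eps n^{-\beta}\leq C\sqrt\eps\,g,
\]
where the last inequality uses the maximality of $n$. This is a contradiction for small $\eps$.
\end{proof}

\end{document}
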